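# A Short Proof of Necessary Conditions for Nondominated Solutions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao, Huerga, Jiménez and Novo obtained a coderivative multiplier rule for local nondominated solutions in Asplund spaces. It assumes that the cost is locally Lipschitz, that the domination structure has a locally closed graph, and that either the structure or the inverse of the cost is Lipschitz-like. It covers two cases: a pointed structure whose domination sets absorb their solid convex intersection, and an epigraphical set that does not generate a dense cone. We give one short proof for both cases, with no additional hypothesis. It uses convex separation and a single application of the fuzzy sum rule, and needs no coderivative sum or chain rule and no normal compactness condition.

**Keywords** Vector optimization · Domination structures · Nondominated solutions · Coderivatives · Exact penalization

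**Mathematics Subject Classification (2010)** 49J52 · 49J53 · 90C29 · 90C30

## 1 Introduction

This paper concerns vector optimization problems in which the domination set depends on the point of the image space. The corresponding notion of nondominated solution goes back to Yu [1]. Necessary conditions for such solutions have been reached in several ways:

- Eichfelder and Ha [2] treated structures described by Bishop–Phelps cones.
- Bao and Mordukhovich [3] applied the extremal principle to convex cones with a common nonzero vector.
- Durea, Strugariu and Tammer [4] used the incompatibility of openness and optimality, again with a common nonzero vector.
- Bao, Huerga, Jiménez and Novo [5] allowed nonconvex, nonconic domination sets, whose intersection may be $\{0\}$. Their main results are [5, Theorems 4.1 and 4.2].

The later papers [6,7] study variational principles and approximate solutions under other hypotheses. We know of no proof of the two theorems of [5] besides the original one.

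That proof reduces the problem to minimizing a Gerstewitz function [8] over the graph of $f+\mathcal D\circ f$. It then applies a formula for the subdifferential of this function, the limiting Fermat rule, the coderivative sum rule [9, Theorem 3.10] and the coderivative chain rule [9, Theorem 3.13]. Each of the last two requires qualification, normal compactness and inner semicontinuity or semicompactness conditions.

We never form the map $f+\mathcal D\circ f$. The desired conclusion contains three coderivatives, and it holds as soon as an explicit convex set of functionals contains a normal to the product of the three graphs. A single inequality shows that such a normal exists. The ingredients are classical and are credited in Remark 4.1; our contribution is this arrangement of them.

Section 2 gives the definitions and the facts we quote. Section 3 proves a multiplier rule for an arbitrary locally closed set. Section 4 derives the two theorems from it.

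## 2 Preliminaries

All spaces are real Banach spaces, $\mathbb B$ denotes a closed unit ball, and $\operatorname{cone}A:=\{ta:t\ge0,\ a\in A\}$. For a cone $K\subseteq Y$, put $K^+:=\{y^*\in Y^*:y^*\ge0\text{ on }K\}$.

### 2.1 Optimality Concepts

A *domination structure* is a map $\mathcal D:Y\rightrightarrows Y$ with $0\in\mathcal D(y)$ for all $y$. It is *pointed at $\bar y$ over $W$* if $\mathcal D(y)\cap(-\mathcal D(\bar y))=\{0\}$ for all $y\in W$.

**Definition 2.1** (local nondominated solutions). Let $f:X\to Y$ and $\bar y=f(\bar x)$. The point $\bar x$ is a local nondominated solution of $f$ with respect to $\mathcal D$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$y\in f(U)\cap V,\quad \bar y-y\in\mathcal D(y)\quad\Longrightarrow\quad y-\bar y\in\mathcal D(\bar y).$$

For these $U,V$, and for any $S\subseteq X$, we write
$$\mathcal D_V:=\bigcap_{y\in f(U)\cap V}\mathcal D(y),\qquad \mathcal E_f(S):=\bigcup_{x\in S}\big(f(x)+\mathcal D(f(x))\big).$$

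### 2.2 Generalized Differentiation

We follow [9]. Let $Z$ be an Asplund space and $\Omega\subseteq Z$. The Fréchet normal cone $\widehat N(w;\Omega)$ at $w\in\Omega$ consists of those $w^*\in Z^*$ for which $w^*(w'-w)\le o(\|w'-w\|)$ as $w'\to w$ in $\Omega$. The limiting normal cone $N(\bar w;\Omega)$ consists of the weak\* limits of sequences $w_n^*\in\widehat N(w_n;\Omega)$ with $w_n\to\bar w$ in $\Omega$. Varying one component at a time shows that the components of a normal to a product of sets are normals to the factors, for both kinds of normals.

The coderivative of $F:X\rightrightarrows Y$ at $(\bar x,\bar y)\in\operatorname{gph}F$ is
$$D_L^*F(\bar x,\bar y)(y^*):=\{x^*:(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}F)\}.$$
We drop $\bar y$ when $F$ is single-valued. The map $F$ is *Lipschitz-like* at $(\bar x,\bar y)$ with constant $\xi$ if, for some neighborhood $O$ of $\bar y$,
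$$F(x)\cap O\subseteq F(u)+\xi\|x-u\|\mathbb B\qquad\text{for all $x,u$ near $\bar x$.}$$

Besides the Hahn–Banach and Banach–Alaoglu theorems, we quote two textbook facts.

**(F1)** Finite products of Asplund spaces are Asplund, and every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence [9, Section 2.2].

**(F2)** Let $Z$ be Asplund, let $\Omega$ be locally closed at $\bar w\in\Omega$, and let $p:Z\to\mathbb R$ be convex and Lipschitz. If $\bar w$ is a local minimizer of $p$ on $\Omega$, then there are $w_n\to\bar w$ in $\Omega$, $w_n'\in Z$, $w_n^*\in\widehat N(w_n;\Omega)$ and $m_n\in\partial p(w_n')$ with $\|w_n^*+m_n\|\to0$.

Here $\partial$ is the subdifferential of convex analysis. Fact (F2) is Fabian's fuzzy sum rule ([10]; see [9, Theorem 2.33(b)]) for $p$ and the indicator function of $\Omega$.

## 3 A Multiplier Rule for Sets

The following form of the Fermat rule passes from functionals chosen separately for each point to a single normal.

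**Proposition 3.1** *Let $Z$ be Asplund, let $\Omega\subseteq Z$ be locally closed at $\bar w\in\Omega$, and let $M\subseteq Z^*$ be convex and weak\* compact. Suppose that for each $w\in\Omega$ near $\bar w$ there is $m\in M$ with $m(w-\bar w)\ge0$. Then $-m\in N(\bar w;\Omega)$ for some $m\in M$.*

*Proof* The function $p(w):=\max_{m\in M}m(w-\bar w)$ is convex and Lipschitz, and $\bar w$ is a local minimizer of $p$ on $\Omega$. Any subgradient $g\in\partial p(w')$ satisfies
$$g(h)\le p(w'+h)-p(w')\le\max_{m\in M}m(h)\qquad\text{for all }h\in Z,$$
so $g\in M$ by weak\* separation. Hence the $m_n$ given by (F2) lie in $M$. By (F1), a subsequence converges weak\* to some $m\in M$. Along it $w_n^*\to-m$ weak\*, so $-m\in N(\bar w;\Omega)$. □

**Remark 3.1** In a Euclidean space, (F2) is elementary. Choose $r>0$ such that $\Omega_r:=\Omega\cap(\bar w+r\mathbb B)$ is compact and $\bar w$ minimizes $p$ on it. Let $(w_n,w_n')$ minimize
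$$p(w')+n\|w-w'\|^2+\|w-\bar w\|^2\quad\text{over }\Omega_r\times Z.$$
If $L$ is a Lipschitz constant of $p$, comparison with $(\bar w,\bar w)$ gives $\|w_n-\bar w\|^2\le L^2/(4n)$. For large $n$, minimality in $w'$ and in $w$ gives
$$m_n:=2n(w_n-w_n')\in\partial p(w_n'),\qquad -m_n-2(w_n-\bar w)\in\widehat N(w_n;\Omega).$$
Thus in finite dimensions the whole proof uses only convex separation and compactness.

## 4 Necessary Conditions for Nondominated Solutions

**Standing assumptions.** The spaces $X$ and $Y$ are Asplund, $f:X\to Y$, $\bar y=f(\bar x)$, and $\mathcal D$ is a domination structure on $Y$. With the labels of [5], we assume:

- **(H2)** $f$ is Lipschitz near $\bar x$, with constant $\ell$;
- **(H3)** $f^{-1}$ is Lipschitz-like at $(\bar y,\bar x)$, or $\mathcal D$ is Lipschitz-like at $(\bar y,0)$;
- **(H4)** $\operatorname{gph}\mathcal D$ is locally closed at $(\bar y,0)$.

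For $k\in Y$ and $0<\eta<\|k\|$, consider the convex cone
$$K:=\operatorname{cone}(k+\eta\mathbb B).\tag{1}$$
We have $k\in\operatorname{int}K$. Also $-k\notin K$, so $0\notin\operatorname{int}K$. Both theorems follow from the next proposition.

**Proposition 4.1** *Let the standing assumptions hold, let $K$ be as in (1), and suppose that*
$$f(x)+d-\bar y\notin-\operatorname{int}K\qquad\text{for all $x$ near $\bar x$ and all }d\in\mathcal D(f(x)).\tag{2}$$
*Then there is $y^*\in K^+$ with $y^*(k)=1$ such that*
$$0\in D_L^*f(\bar x)(y^*)+D_L^*f(\bar x)\circ D_L^*\mathcal D(\bar y,0)(y^*).\tag{3}$$

*Proof* If $f^{-1}$ were Lipschitz-like at $(\bar y,\bar x)$, there would be points $x_t\to\bar x$ with $f(x_t)=\bar y-tk$ as $t\downarrow0$. This contradicts (2) with $d=0$. So $\mathcal D$ is Lipschitz-like at $(\bar y,0)$, say with constant $\xi$.

Put $\Lambda:=\{y^*\in K^+:y^*(k)=1\}$. Each $y^*\in\Lambda$ is nonnegative on $k+\eta\mathbb B$, so $\|y^*\|\le1/\eta$. Hence $\Lambda$ is convex and weak\* compact. Define
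$$\Omega:=\operatorname{gph}f\times\operatorname{gph}f\times\operatorname{gph}\mathcal D,\qquad \bar w:=(\bar x,\bar y,\ \bar x,\bar y,\ \bar y,0),$$
$$M:=\big\{(x^*,y^*,\ -x^*,z^*,\ -z^*,y^*):\ y^*\in\Lambda,\ \|x^*\|\le\ell\xi/\eta,\ \|z^*\|\le\xi/\eta\big\}.$$
The set $\Omega$ is locally closed at $\bar w$, and $M$ is convex and weak\* compact.

Take $w=(x,y,\ u,v,\ z,d)\in\Omega$ near $\bar w$, so that $y=f(x)$, $v=f(u)$ and $d\in\mathcal D(z)$. By the two Lipschitz properties, there is $d'\in\mathcal D(y)$ with
$$\|d-d'\|\le\xi\|y-z\|\le\ell\xi\|x-u\|+\xi\|v-z\|.$$
By (2), the point $y+d'-\bar y$ can be separated from the open convex set $-\operatorname{int}K$. This gives a nonzero $y^*\in K^+$ with $y^*(y+d'-\bar y)\ge0$. Since $k\in\operatorname{int}K$, we can normalize it so that $y^*\in\Lambda$. Choose $x^*$ and $z^*$ within the bounds defining $M$ such that
$$x^*(x-u)=\frac{\ell\xi}{\eta}\|x-u\|,\qquad z^*(v-z)=\frac{\xi}{\eta}\|v-z\|.$$
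The resulting $m\in M$ satisfies
$$\begin{aligned}m(w-\bar w)&=y^*(y+d-\bar y)+x^*(x-u)+z^*(v-z)\\ &\ge y^*(d-d')+\|d-d'\|/\eta\ \ge\ 0.\end{aligned}$$

Proposition 3.1 now provides $m=(x^*,y^*,-x^*,z^*,-z^*,y^*)\in M$ with $-m\in N(\bar w;\Omega)$. Read on the three factors of $\Omega$, this says
$$-x^*\in D_L^*f(\bar x)(y^*),\qquad x^*\in D_L^*f(\bar x)(z^*),\qquad z^*\in D_L^*\mathcal D(\bar y,0)(y^*).$$
These inclusions give (3). □

It remains to check (2) in the two cases of [5].

**Theorem 4.1** (case 1; [5, Theorem 4.1]). *Let the standing assumptions hold. Let $\bar x$ be a local nondominated solution of $f$ with respect to $\mathcal D$, with $U,V$ as in Definition 2.1, and let $\mathcal D$ be pointed at $\bar y$ over a neighborhood $W$ of $\bar y$. Assume*

**(H1)** *$\mathcal D_V$ is convex, $0\ne k\in\operatorname{int}\mathcal D_V$, and $\mathcal D(y)+\mathcal D_V\subseteq\mathcal D(y)$ for all $y\in V$.*

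*Take any $0<\eta<\|k\|/2$ with $k+\eta\mathbb B\subseteq\operatorname{int}\mathcal D_V$, and let $K$ be as in (1). Then (3) holds for some $y^*\in K^+$ with $y^*(k)=1$.*

*Proof* The convex set $\mathcal D_V$ contains $0$ and, by (H1), is closed under addition. It is therefore a cone, and $K\subseteq\mathcal D_V$.

For $x$ near $\bar x$, we have $y:=f(x)\in f(U)\cap V\cap W$. Suppose that $d\in\mathcal D(y)$ and $b:=\bar y-y-d\in K$. Then $\bar y-y=d+b\in\mathcal D(y)$ by (H1). Nondominatedness gives $y-\bar y\in\mathcal D(\bar y)$, and pointedness gives $y=\bar y$. Hence $b=-d\in\mathcal D(\bar y)\cap(-\mathcal D(\bar y))=\{0\}$. Since $0\notin\operatorname{int}K$, condition (2) holds and Proposition 4.1 applies. □

**Theorem 4.2** (case 2; [5, Theorem 4.2]). *Let the standing assumptions hold, and assume*

**(H1′)** $\operatorname{cl}\operatorname{cone}(\mathcal E_f(X)-\bar y)\ne Y$.

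*Let $S$ be any neighborhood of $\bar x$, and put $C:=\operatorname{cl}\operatorname{cone}(\mathcal E_f(S)-\bar y)$, so that $C\neq Y$. Take any unit vector $k\notin-C$ and any $\eta$ with $0<2\eta<\min\{1,\operatorname{dist}(-k,C)\}$, and let $K$ be as in (1). Then (3) holds for some $y^*\in K^+$ with $y^*(k)=1$.*

*Proof* The ball $-(k+\eta\mathbb B)$ misses the cone $C$, so $C\cap(-K)=\{0\}$. Since $f(x)+d-\bar y\in C$ for $x\in S$ and $d\in\mathcal D(f(x))$, and $0\notin\operatorname{int}K$, condition (2) holds. Apply Proposition 4.1. □

The choice $S=U\cap f^{-1}(V)$ gives the cone $K$ used in the proof of [5, Theorem 4.2]. The choice $S=X$ gives the one built directly from (H1′).

**Remark 4.1** (comparisons with existing results).

(1) The theorems and the cones $K$ are those of [5], where the construction in case 2 is adapted from Bao and Tammer [11]. Condition (2) is essentially the geometric form of the scalar minimality established in [5].

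(2) For the set $M$ above, the function $p$ in Proposition 3.1 is a Gerstewitz function [8], written in dual form, plus an exact penalty in the sense of Clarke [12]. Separating variables by means of product spaces is a familiar device in coderivative calculus and in multiplier rules; see [9,13,14]. Here the penalty is applied to all three graphs at once. It is then convex, and its subgradients lie in $M$, so they already have the form that (3) requires. This makes the sum and chain rules unnecessary.

(3) The proof gives slightly more than the statements in [5]. Theorem 4.2 needs neither nondominatedness nor pointedness. In both theorems the first alternative of (H3) never occurs, which is an instance of the incompatibility of openness and optimality used in [4]. The multipliers satisfy $\|y^*\|\le1/\eta$, $\|z^*\|\le\xi/\eta$ and $\|x^*\|\le\ell\xi/\eta$.

(4) We do not treat the finite-dimensional variant of (H3) mentioned in [5, Remark 4.1(3)], which is not part of the two theorems.

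The following example shows that $z^*$ cannot always be taken to be zero, even though every domination set contains the origin.

**Example 4.1** Let $X=Y=\mathbb R$, $f(x)=|x|$, $\mathcal D(y)=[-|y|/2,0]$ and $\bar x=0$. Then $\bar x$ is nondominated, $\mathcal D_V=\{0\}$ and $\mathcal E_f(X)=\mathbb R_+$. Theorem 4.2 applies with $k=1$ and $K=\mathbb R_+$, which forces $y^*=1$. Here $D_L^*\mathcal D(0,0)(1)=\{-1/2,1/2\}$, and (3) holds with $z^*=1/2$ and $x^*=0$.

## 5 Conclusions

Under the standing assumptions, both multiplier rules of [5] follow from the local condition (2). That condition is turned into (3) by one estimate on a product of graphs and one application of the fuzzy sum rule to a convex function. In finite dimensions, a quadratic penalty replaces that rule.
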